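# Directional Smoothness and the Polyak Step-Size: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a shorter proof of the theorem of Mishkin et al. (2024) that gradient descent (GD) with the Polyak step-size adapts to every directional smoothness function. The hypotheses, averaging weights and constant are unchanged. Following the analysis of level methods, we measure progress by the length of each step instead of the norm of the gradient. This removes the auxiliary gradient bound on which the original proof rests and leaves one chain of three inequalities, each of them a hypothesis of the theorem. Stopping the chain one inequality early gives a best-iterate bound with a smaller constant, which we show is optimal.

## 1 Introduction

The Polyak step-size is usually analyzed on $L$-smooth convex functions in two stages (Polyak, 1969; Hazan and Kakade, 2019). First, one bounds the decrease in squared distance to a minimizer $x^*$ using the optimality gap and the gradient norm. Then one eliminates the gradient norm with the inequality $\|\nabla f(x)\|^2\le 2L(f(x)-f(x^*))$.

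Mishkin et al. (2024) replace $L$ by the *directional smoothness* $M(x_i,x_{i+1})$, which only has to describe $f$ between consecutive iterates. Their main result (Theorem 4.4) is that the Polyak step-size, scaled by $\gamma\in(1,2)$, adapts to all such functions $M$ at once. Their proof keeps the two stages. However, the usual gradient inequality applies smoothness at a point that GD need not visit, so they must first prove a directional substitute for it.

We show that no gradient bound is needed. The squared length of a Polyak step already lies between the two quantities that the theorem compares:

$$
\frac{2(\gamma-1)\,\big(f(x_i)-f(x^*)\big)}{M(x_i,x_{i+1})}
\;\le\;\|x_{i+1}-x_i\|^2\;\le\;
\frac{\gamma}{2-\gamma}\Big(\|x_i-x^*\|^2-\|x_{i+1}-x^*\|^2\Big).
\tag{1}
$$

The left inequality is the definition of $M$ together with $f(x_{i+1})\ge f(x^*)$. The right inequality is convexity, after expanding a square. Summing over $i$ and applying Jensen's inequality proves the theorem. Our contributions are the following.

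**A Direct Proof.** We prove the full theorem in this way, with no auxiliary lemma and no case analysis. The complete argument is the first proof in Appendix A, and it is independent of our other results.

**A Smaller Constant.** The same computation gives a best-iterate bound for all $\gamma\in[1,2)$. For $\gamma>1$, its constant is smaller than the original one by the factor $\gamma/(\gamma-1)$.

**Tightness.** Explicit examples show that this constant is optimal and that no bound of this form holds for $\gamma<1$.

### 1.1 Additional Related Work

The right inequality in (1) is classical. A Polyak step is a relaxed projection onto a half-space containing $x^*$, and this is the standard estimate for relaxed projections (see Cegielski, 2012). Summing squared step lengths is also the basis of level methods (Lemaréchal et al., 1995) and of the Polyak minorant method (Devanathan and Boyd, 2024).

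The closest precedent for our argument is Lan (2015, Lemmas 1 and 2), who combines this sum with a smoothness bound between consecutive points of a level method. For the unscaled Polyak step ($\gamma=1$), Deng et al. (2024, Theorem 2.2) obtain a complexity bound that amounts to the rate $L\|x_0-x^*\|^2/(2k)$ in the smooth case. Kunstner et al. (2026) use the same device under relative smoothness, where the gradient inequality fails. Richtárik and Mahran (2026, Lemmas 15 and 16) apply it to general methods that cut at the level $f(x^*)$.

The idea of working with step lengths is therefore not ours. The rates just cited use one smoothness constant for the whole run, and the device is used there to control the gap at the *next* iterate. What we add is that, for $\gamma>1$, it also controls the gap at the *current* iterate, with exactly the weights and constant of Mishkin et al. (2024).

Orabona and D'Orazio (2025) explain the adaptivity of the Polyak step-size through a surrogate objective, while He et al. (2025) prove tight rates for smooth and Hölder smooth functions. Both cite the directional smoothness theorem as earlier work. We know of no previous proof of that theorem other than the original.

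## 2 Directional Smoothness

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $x^*$ is a minimizer of $f$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1** (Mishkin et al., 2024). A map $M:\mathbb R^d\times\mathbb R^d\to\mathbb R_+$ is a *directional smoothness function* for $f$ when every pair $x,y$ satisfies

$$
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{M(x,y)}{2}\|y-x\|^2.
\tag{2}
$$

The smallest such map is the *optimal point-wise smoothness* $H$. It is defined by equality in (2) when $x\ne y$, and we set $H(x,x)=0$.

For a sequence of iterates $x_0,x_1,\dots$, we abbreviate

$$
g_i=\nabla f(x_i),\qquad \delta_i=f(x_i)-f(x^*),\qquad \Delta_i=\|x_i-x^*\|^2,\qquad M_i=M(x_i,x_{i+1}).
$$

GD with the Polyak step-size and parameter $\gamma>0$ is the iteration

$$
x_{i+1}=x_i-\eta_i g_i,\qquad \eta_i=\gamma\,\delta_i/\|g_i\|^2.
\tag{3}
$$

If $g_i=0$, then $\delta_i=0$, and we take $\eta_i=0$ as usual. Thus $\eta_i\|g_i\|^2=\gamma\delta_i$ at every iteration. The bounds below involve $M_i^{-1}$, so they presuppose $M_i>0$, as does the original statement.

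## 3 Path-Dependent Bounds for the Polyak Step-Size

We begin with the theorem to be reproved. All proofs are in the appendices.

**Theorem 3.1** (Mishkin et al., 2024, Theorem 4.4). *Let $M$ be any directional smoothness function for $f$, let $\gamma\in(1,2)$, and put $c(\gamma)=\frac{\gamma}{(2-\gamma)(\gamma-1)}$. For every $k\ge1$, the iterates (3) satisfy*

$$
f(\bar x_k)-f(x^*)\le\frac{c(\gamma)\,\Delta_0}{2\sum_{i=0}^{k-1}M_i^{-1}},
\qquad\text{where}\quad
\bar x_k=\frac{\sum_{i=0}^{k-1}M_i^{-1}x_i}{\sum_{i=0}^{k-1}M_i^{-1}}.
\tag{4}
$$

*The same bound holds for $\min_{0\le i<k}\delta_i$.*

The reason is geometric. A Polyak step moves until the tangent plane at $x_i$ has dropped by $\gamma\delta_i$, so the plane ends $(\gamma-1)\delta_i$ below the minimum value of $f$. The function cannot follow it there, and the term $\frac{M_i}{2}\|x_{i+1}-x_i\|^2$ must make up the difference. Hence a large value of $\delta_i/M_i$ forces a long step. The squared step lengths sum to at most $\gamma\Delta_0/(2-\gamma)$, which gives

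$$
\sum_{i=0}^{k-1}\frac{\delta_i}{M_i}\le\frac{c(\gamma)}{2}\,\Delta_0.
\tag{5}
$$

This also explains the constant. The factor $1/(\gamma-1)$ comes from the overshoot of the tangent plane, and $\gamma/(2-\gamma)$ comes from the relaxed projection.

**Comparison with the original proof.** Mishkin et al. (2024) first prove the gradient bound

$$
\delta_i\ge \frac{2(\gamma-1)}{\gamma^2M_i}\|g_i\|^2
$$

as a separate result (their Proposition D.1). To do so, they derive a descent inequality, substitute the step-size, cancel $\delta_i$, substitute again, and treat $\delta_i=0$ separately. They then derive a distance recursion, insert the gradient bound, and substitute the step-size once more to cancel the gradient norm just introduced.

That proof is elementary too, and it rests on the same three hypotheses as ours. The saving comes from leaving $\|x_{i+1}-x_i\|^2$ unexpanded. This term occurs both in (2) and in the distance recursion, so the two can be joined as they stand. The descent inequality, the auxiliary proposition and its case distinction all disappear.

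**Keeping the next gap.** The last inequality in our proof discards the non-negative term $\delta_{i+1}$. Keeping that term removes the singularity at $\gamma=1$.

**Theorem 3.2.** *Let $M$ be any directional smoothness function for $f$ and let $\gamma\in[1,2)$. For every $k\ge1$, the iterates (3) satisfy*

$$
\min_{0\le i\le k}\delta_i\le\frac{\Delta_0}{2(2-\gamma)\sum_{i=0}^{k-1}M_i^{-1}}.
\tag{6}
$$

The minimum now includes $x_k$, a point that already enters (4) through $M_{k-1}$. At $\gamma=3/2$, the coefficient of $\Delta_0/\sum_i M_i^{-1}$ falls from $3$ to $1$. At $\gamma=1$ it is $1/2$, the coefficient that Mishkin et al. (2024) obtain for step-sizes solving the implicit equation $\eta_i=1/M_i$. Taking $\gamma=1$ and $M\equiv L$ recovers the rate of Deng et al. (2024).

## 4 Tightness

We now check that the short argument gives nothing away in (5) or (6).

**Proposition 4.1.** *Take $M=H$. For each $\gamma\in(1,2)$, the coefficient $c(\gamma)/2$ in (5) cannot be replaced by a smaller number depending only on $\gamma$. For each $\gamma\in[1,2)$, the same is true of the coefficient $1/(2(2-\gamma))$ in (6).*

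The first claim concerns the weighted sum (5). We do not claim that $c(\gamma)$ remains optimal after Jensen's inequality is applied to obtain (4).

When $\gamma<1$, the tangent plane stays above $f(x^*)$ along the step. The iterates can then remain sub-optimal without meeting any curvature.

**Proposition 4.2.** *Let $\gamma\in(0,1)$ and $k\ge1$. There is no finite $C$ such that the iterates (3) satisfy $\min_{0\le i\le k}\delta_i\le C\Delta_0/\sum_{i=0}^{k-1}M_i^{-1}$ for all $f$, $M$ and $x_0$.*

## 5 Conclusion

The Polyak step-size adapts to directional smoothness because its squared step lengths are summable and each one bounds the ratio of the optimality gap to the smoothness along that step. This observation proves the theorem of Mishkin et al. (2024) without estimating a gradient norm. It also gives the optimal best-iterate constant for every $\gamma\in[1,2)$.

## A Proofs for Section 3

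**Proof of Theorem 3.1.** Let $s_i=x_i-x_{i+1}=\eta_ig_i$. The Polyak rule says that $\langle g_i,s_i\rangle=\gamma\delta_i$, and multiplying by $\eta_i$ gives $\|s_i\|^2=\gamma\eta_i\delta_i$. Expanding $\Delta_{i+1}=\|x_i-x^*-s_i\|^2$, we find

$$
\begin{aligned}
\Delta_i-\Delta_{i+1}
&=2\eta_i\langle g_i,x_i-x^*\rangle-\|s_i\|^2\\[2pt]
&\ge\frac{2-\gamma}{\gamma}\,\|s_i\|^2
&&\text{by convexity, }\langle g_i,x_i-x^*\rangle\ge\delta_i,\\[2pt]
&\ge\frac{2-\gamma}{\gamma}\cdot\frac{2\,(\delta_{i+1}-\delta_i+\gamma\delta_i)}{M_i}
&&\text{by (2) at }(x_i,x_{i+1}),\\[2pt]
&\ge\frac{2}{c(\gamma)}\cdot\frac{\delta_i}{M_i}
&&\text{since }\delta_{i+1}\ge0.
\end{aligned}
\tag{7}
$$

Summing over $0\le i<k$ and using $\Delta_k\ge0$ gives (5). After division by $\sum_{i<k}M_i^{-1}$, the left side of (5) is a weighted average of $\delta_0,\dots,\delta_{k-1}$. It is at least their minimum and, by Jensen's inequality, at least $f(\bar x_k)-f(x^*)$. ∎

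**Proof of Theorem 3.2.** The first two inequalities in (7) hold for every $\gamma\in(0,2)$. Let $m=\min_{0\le i\le k}\delta_i$. For $\gamma\ge1$ and $i<k$, we have $\delta_{i+1}+(\gamma-1)\delta_i\ge\gamma m$, and therefore

$$
\Delta_i-\Delta_{i+1}\ge\frac{2(2-\gamma)\,m}{M_i}.
$$

Summing over $0\le i<k$ gives (6). ∎

## B Proofs for Section 4

**Proof of Proposition 4.1.** Write $H_i=H(x_i,x_{i+1})$. Along any non-zero Polyak step, equality in (2) reads

$$
H_i=\frac{2\big(\delta_{i+1}+(\gamma-1)\delta_i\big)}{\|x_{i+1}-x_i\|^2}.
\tag{8}
$$

First let $\gamma\in(1,2)$. Choose $p\in(1,\gamma)$ and positive numbers $a_0,\dots,a_k$, and set $q=\gamma/p-1\in(0,1)$. With $e_0,\dots,e_{k+1}$ the standard basis of $\mathbb R^{k+2}$, define

$$
z_i=q^{i/2}e_i,\qquad
u_j=q^{-j}(z_j-z_{j+1}),\qquad
f(x)=\sum_{j=0}^{k}a_j\max\{\langle u_j,x\rangle,0\}^p.
$$

Since $p>1$, this function is convex and differentiable. It attains its minimum value $0$ at $x^*=0$.

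For $0\le i\le k$, we have $\langle u_i,z_i\rangle=1$ and $\langle u_j,z_i\rangle\le0$ whenever $j\ne i$. Hence $f(z_i)=a_i$ and $\nabla f(z_i)=p\,a_iu_i$. Since $\|u_i\|^2=(1+q)q^{-i}$ and $\gamma/p=1+q$, the Polyak step from $z_i$ leads to

$$
z_i-\frac{\gamma}{p}\,\frac{u_i}{\|u_i\|^2}=z_i-q^iu_i=z_{i+1}.
$$

Starting from $x_0=z_0$, we therefore have $x_i=z_i$ and $\delta_i=a_i$ for $0\le i\le k$, with $\Delta_0=1$. Moreover,

$$
S:=\sum_{i=0}^{k-1}\|x_{i+1}-x_i\|^2=\frac{(1+q)(1-q^k)}{1-q}
\;\longrightarrow\;\frac{\gamma}{2-\gamma}
\qquad\text{as }p\downarrow1,\ k\to\infty.
$$

Take $a_i=\varepsilon^i$ and also let $\varepsilon\downarrow0$. By (8),

$$
\sum_{i=0}^{k-1}\frac{\delta_i}{H_i}=\frac{S}{2(\varepsilon+\gamma-1)}\longrightarrow\frac{c(\gamma)}{2},
$$

so (5) is tight. Taking $a_i=1$ instead gives

$$
\Big(\min_{0\le i\le k}\delta_i\Big)\sum_{i=0}^{k-1}H_i^{-1}=\frac{S}{2\gamma}\longrightarrow\frac1{2(2-\gamma)},
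$$

so (6) is tight.

For $\gamma=1$, take $f(x)=|x|^p$ on $\mathbb R$ with $p>1$, $x_0=1$ and $k=1$. Then $\Delta_0=1$, $x_1=1-1/p$ and $0<\delta_1<\delta_0$. Equation (8) gives $\delta_1/H_0=1/(2p^2)$, which tends to $1/2$ as $p\downarrow1$. ∎

**Proof of Proposition 4.2.** Let $f$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Start from $x_0=\tfrac12+(1-\gamma)^{-k}$. By induction,

$$
x_i=\tfrac12+(1-\gamma)^{i-k}\ge\tfrac32\qquad\text{for }0\le i\le k.
$$

These points lie in one affine piece of $f$, so $H(x_i,x_{i+1})=0$ for $i<k$, while $\min_{0\le i\le k}\delta_i=1$. For every $\varepsilon>0$, the map $M=H+\varepsilon$ is a directional smoothness function. The proposed bound would give $1\le C\Delta_0\,\varepsilon/k$, which fails for small $\varepsilon$. ∎
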